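# Causality Makes Online Training Through Time Converge: Hard-Spike Guarantees for Wide Networks with Narrow Surrogates

Claude

*Autonomous unpublished manuscript*

## Abstract

Online Training Through Time (OTTT) trains spiking neural networks with memory independent of the sequence length, at the price of discarding most temporal gradient paths. A recent analysis treats these paths as a bias, assumes a Polyak–Łojasiewicz (PL) inequality, and bounds the hard-spike risk up to residuals that need not vanish. We prove global convergence with neither the PL assumption nor the residuals. The setting is a deterministic leaky integrate-and-fire network of any fixed depth, with reset and optional recurrence, trained on a finite set whose input traces are pairwise non-parallel. The surrogate is a sufficiently narrow step function, such as the rectangular window, and the network is lazily scaled and sufficiently wide. With probability tending to one, OTTT reaches exactly zero hinge risk in finitely many steps, for every labelling and even when the weights change within a sequence. We also obtain rates for cross-entropy and strongly convex losses. The mechanism is causal: the response of the hard outputs to the error signals is nearly triangular in time, with a positive diagonal. Restoring temporal credit can destroy convergence. On a sequence of length two, with identical hyperparameters, OTTT reaches zero risk while surrogate backpropagation through time makes the risk grow linearly for any prescribed number of steps.

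## 1 Introduction

Spiking neural networks (SNNs) are commonly trained by backpropagation through time (BPTT), with a surrogate standing in for the derivative of the spike (Wu et al., 2018; Neftci et al., 2019). OTTT (Xiao et al., 2022) avoids storing the unrolled network. It keeps a trace of presynaptic activity and sends each error backward within its own time step only. Its variant OTTTA applies the updates after a sequence, and OTTTO applies them immediately.

Does this procedure minimize the loss of the network that actually spikes? Anonymous (2027), the starting point of this work, compares OTTTA with the gradient of a smoothed feedforward network. The difference splits into a hard–soft mismatch, governed by near-threshold activity, and a temporal-decoupling error. Under PL and stability assumptions, both enter a finite-step bound on the hard risk. Neither is shown to vanish, so the bound leaves open whether OTTT can fit its training set.

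We study the effect of an update on the hard outputs directly. A narrow surrogate confines the update at time $t$ to neurons that are near threshold at time $t$. Few of them are also near threshold at another time or on another input. The update therefore flips spikes mainly at time $t$, and these flips can influence only the future. Early outputs are corrected almost without interference from later ones, and convergence follows by induction over time.

Three obstacles stand in the way of a proof. Flipping a fraction $\varepsilon$ of the spikes in one layer shakes the next layer by $\sqrt\varepsilon$, far more than the useful signal. The same random matrices carry spikes forward and errors backward. Finally, the reset makes a neuron's update jump exactly where its spike flips.

Our contributions concern finite training sets with non-parallel traces, narrow step-function surrogates, and wide, lazily scaled networks.

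- We prove that OTTTA and OTTTO reach zero hard-spike hinge risk at any fixed depth, leak and horizon, with or without recurrence. The hidden layers achieve this even if the readout is frozen (Theorem 1).
- We prove a triangular response law, uniform over all bounded error sequences. Its constants do not depend on the number of updates (Theorem 2).
- We show that restoring any positive fraction of the reset derivative turns convergence into growth of the risk on a suitable, nearly static input (Theorem 3).

## 2 Related Work

**Online training and temporal truncation.** OTTT, e-prop (Bellec et al., 2020) and SLTT (Meng et al., 2023) all omit temporal paths. Xiao et al. (2022) give a conditional descent result for spike representations. Anonymous (2027), and Schiller & Müller (2026) for truncated BPTT, combine gradient-error bounds with a PL condition. Kim et al. (2020) and Zenke & Vogels (2021) observed experimentally that differentiating the reset can hurt. Correcting errors in temporal order appears in the single-neuron algorithm of Memmesheimer et al. (2014), which imposes that order by design.

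**Guarantees for discontinuous networks.** Udupi et al. (2026) fit convex readouts over spike patterns. Nicholson (2026) treats SNNs with a smooth forward pass. Eamaz (2027) proves exact fitting in deep rounded networks, where the readout fits the data and the hidden updates are controlled through their size. These results do not show that hidden surrogate updates fit the data.

**Wide limits of surrogate learning.** Two works are closest to ours. Eilers et al. (2024) define an asymmetric surrogate tangent kernel. They also observe that the diagonal of the ordinary tangent kernel diverges as the activation becomes a step, and we exploit the same singularity. Their training theorem needs smooth activations and a positive definite symmetric part.

Eamaz (2026) counts threshold crossings in static low-bit networks with two hidden layers. That work obtains a quantitative response law, uniform over update paths, together with convergence under a stability condition and an example of linear loss growth. Our Theorems 2 and 3 have a similar form. We allow any depth, reset and recurrence, and we prove the stability instead of assuming it. Our tools include the Master Theorem of Yang (2020) and lazy scaling (Chizat et al., 2019).

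## 3 Preliminaries

### 3.1 Spiking Networks and the Discrete Objective

Fix $n$ input sequences $x_i[1],\dots,x_i[T]\in\mathbb R^d$, a leak $\lambda\in(0,1)$ and a threshold $V>0$. The network has $L$ bias-free layers of $m$ neurons and $q$ outputs. Layer $l$ may receive delayed spikes from a set $\mathcal R_l\subseteq\{1,\dots,L\}$ of layers. These sets are empty in a feedforward network.

The presynaptic vector $h^l[t]$ has a feedforward block, equal to $x[t]$ for $l=1$ and to $s^{l-1}[t]/\sqrt m$ otherwise. It also has a block $s^{l'}[t-1]/\sqrt m$ for each $l'\in\mathcal R_l$. Starting from zero states,
$$
u^l[t]=\lambda\big(u^l[t-1]-Vs^l[t-1]\big)+W^lh^l[t],\qquad s^l[t]=\mathbf 1\{u^l[t]>V\},\qquad f[t]=\frac{(W^{\rm out})^\top s^L[t]}{\varepsilon m}. \tag{1}
$$
All weights start as independent standard Gaussians. The constant $\varepsilon>0$ is the lazy-scaling parameter.

Let $I$ be the set of pairs $\alpha=(i,t)$. We write $\gamma<\beta$ if $\gamma$ is an earlier step of the same sequence as $\beta$. For losses $\ell_\alpha$, the hard-spike risk is
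$$
F(W)=\frac1{nT}\sum_{\alpha\in I}\ell_\alpha\big(f_\alpha(W)\big).
$$

### 3.2 OTTT Update Rules

Let $\hat h^l[t]=\lambda\hat h^l[t-1]+h^l[t]$ be the presynaptic trace. Define the traces $\hat x$ of $x$ and $a^l$ of $s^l$ in the same way. The surrogate derivative is $\delta^{-1}g(\cdot/\delta)$, and we call $G^l[t]=g((u^l[t]-V)/\delta)$ the gate. The same-time backward pass computes the $m\times q$ arrays
$$
v^L=W^{\rm out},\qquad b^l=\operatorname{diag}(G^l)\,v^l,\qquad v^{l}=(W^{l+1}_{\rm ff})^\top b^{l+1}/\sqrt m ,
$$
where $W_{\rm ff}$ is the feedforward block. An error signal $e\in\mathbb R^q$ produces the increments
$$
\Delta W^l=-\varepsilon\omega_l\,(b^le)(\hat h^l)^\top,\qquad \Delta W^{\rm out}=-\varepsilon\omega_{L+1}\,s^Le^\top . \tag{2}
$$

Training proceeds in passes $k=1,2,\dots$, and $W_k$ denotes the weights after $k$ passes. For bookkeeping, every pass runs all $n$ sequences and yields outputs $f_{k\alpha}$. We set $e_{k\alpha}=\eta\nabla\ell_\alpha(f_{k\alpha})$ for sequences in the current mini-batch, and $e_{k\alpha}=0$ for the others. OTTTA adds the increments at the end of the pass. OTTTO adds them after each time step.

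The choice $\omega_l=\delta^{l-1}$ is ordinary OTTT with the single step size $\eta\varepsilon^2m\delta^L$ for all weights.

## 4 Assumptions and Response Measures

### 4.1 Assumptions

**Assumption 1 (Inputs).** *The traces $\hat x_\alpha$, $\alpha\in I$, are nonzero and pairwise non-parallel.*

This holds almost surely if $d\ge2$ and the inputs have a joint density. It also holds for distinct static inputs of equal norm, once a channel equal to $\mathbf 1\{t=1\}$ is appended.

**Assumption 2 (Surrogate).** *The function $g:\mathbb R\to[0,1]$ is a compactly supported step function with finitely many pieces, and $g=1$ near $0$.*

**Assumption 3 (Layer rates).** *All $\omega_l$ are nonnegative, $\max_{l\le L}\omega_l=1$, and $\omega_{L+1}\le\delta\le 1$.*

This includes the common step size. It also includes training only the first layer, through $L-1$ frozen hard layers.

Unless stated otherwise, constants $C$ depend only on the inputs, on $g$, and on $L,T,q,\lambda,V,(\mathcal R_l)$. A statement holds **in the wide lazy regime** if there is $\varepsilon_0>0$ such that, for each fixed $\varepsilon<\varepsilon_0$, its probability over the initialization tends to one as $m\to\infty$. The number $\varepsilon_0$ may depend on everything fixed beforehand.

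### 4.2 Threshold Response

Let $z\in\mathbb R^I$ list the potentials that one neuron would have without resets. Its margins, spikes and gates are
$$
r_{(i,t)}(z)=z_{(i,t)}-V-V\sum_{\tau<t}\lambda^{t-\tau}S_{(i,\tau)}(z),\qquad S_\alpha=\mathbf 1\{r_\alpha>0\},\qquad G_\alpha=g(r_\alpha/\delta).
$$
Thus $z_\alpha$ is compared with an *active threshold*, which the earlier spikes select from a finite set $\Theta$.

At initialization and infinite width, $z$ in layer $l$ is a centered Gaussian vector $X^l$. Its covariance is defined recursively over time and depth by
$$
\mathbb E X^l_\alpha X^l_\beta=\mathbb E\,a^{l-1}_\alpha a^{l-1}_\beta+\sum_{l'\in\mathcal R_l}\mathbb E\,a^{l'}_{\alpha^-}a^{l'}_{\beta^-}. \tag{3}
$$
Here $a^l$ is the trace of $S(X^l)$ and $(i,t)^-=(i,t-1)$. For $l=1$ the first term is $\langle\hat x_\alpha,\hat x_\beta\rangle$.

Let $\sigma^l_\gamma$ and $\varphi^l_\gamma$ be the variance and density of $X^l_\gamma$. The neurons at threshold at step $\gamma$ are described by the measure
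$$
\pi^l_\gamma=\sum_{\theta\in\Theta}\varphi^l_\gamma(\theta)\,\mathbb P\big(X^l\in\cdot\,,\ r_\gamma(X^l)=0\ \big|\ X^l_\gamma=\theta\big),
$$
whose total mass we denote by $p^l_\gamma$. Superscripts $\pm$ indicate that coordinate $\gamma$ is placed just above or just below that threshold. Put
$$
\bar G_\alpha=\tfrac12(G^+_\alpha+G^-_\alpha),\qquad M^l_{\beta\gamma}=\int(S^+_\beta-S^-_\beta)\,d\pi^l_\gamma .
$$
By causality, $M^l_{\gamma\gamma}=p^l_\gamma$, and $M^l_{\beta\gamma}=0$ unless $\gamma=\beta$ or $\gamma<\beta$.

**Lemma 1.** *Under Assumptions 1 and 2, in every layer the $X_\alpha$ are nonzero and pairwise linearly independent, and every $p_\gamma$ is positive. For small $\delta$ and $\alpha\ne\gamma$,*
$$
\delta/C\le\mathbb E\,G_\gamma(X)^2\le C\delta,\qquad \mathbb E\,G_\alpha(X)G_\gamma(X)\le C\delta^2,\qquad \int\bar G_\alpha\,d\pi_\gamma\le C\delta. \tag{4}
$$

## 5 Main Convergence Result

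**Theorem 1 (Global convergence on the hard-spike risk).** *Let Assumptions 1–3 hold. There are $\delta_0>0$ and $C$, depending only on the inputs, the architecture and $g$, with the following property. Fix $\delta\le\delta_0$ and $\eta\in(0,1]$. Each statement below holds in the wide lazy regime. Statements (a) and (b) hold for OTTTA and for OTTTO, simultaneously for all labels and mini-batch schedules.*

*(a) Let $q=1$ and $\ell_\alpha(f)=\max(0,1-y_\alpha f)$ with $y_\alpha=\pm1$, taking the derivative to be zero at the kink. Suppose each epoch has at most $n$ passes and presents every sequence. Then the weights stop changing within $C/\eta$ epochs, and from then on*
$$F(W_k)=0 .$$

*(b) Let $\ell_\alpha$ be softmax cross-entropy, and fix $K$ before choosing $\varepsilon$. The losses incurred on the first $K$ mini-batches sum to at most $C\eta^{-1}\log^2(2+\eta K)$. In particular, full-batch OTTTA satisfies*
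$$
\frac1K\sum_{k=0}^{K-1}F(W_k)\le\frac{C\log^2(2+\eta K)}{\eta K}.
$$

*(c) Fix strongly convex losses with Lipschitz gradients, and let $F^\star=\frac1{nT}\sum_\alpha\min\ell_\alpha$. There is $C'$, depending also on the losses, such that full-batch OTTTA with $\eta\le1/C'$ satisfies*
$$
F(W_k)-F^\star\le C'\big(e^{-\eta k/C'}+\delta^2\big)\qquad\text{for }k\le 1/(C'\eta\delta).
$$

Part (b) controls the risk of a uniformly chosen iterate, as does the bound of Anonymous (2027). Here the comparison value is zero, there is no residual, and one surrogate width serves every target accuracy. Part (c) covers the mixture of cross-entropy and squared error used in that paper's experiments.

## 6 Convergence Analysis: A Causal Response Law

### 6.1 The Response to Arbitrary Errors

Treat the error signals as free inputs to (2), and write
$$
c_{k\gamma}=\sum_{j<k}e_{j\gamma},\qquad \Lambda_k=\sum_{j\le k}\sum_\alpha\|e_{j\alpha}\|_1 .
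$$
Define
$$
A_{\beta\gamma}=M^L_{\beta\gamma}\sum_{l=1}^L\omega_l\,\sigma^l_\gamma\prod_{l'=l}^{L-1}p^{l'}_\gamma. \tag{5}
$$
This matrix is triangular in time and does not couple different sequences. By Lemma 1, $A_{\gamma\gamma}\ge1/C$ and $|A_{\beta\gamma}|\le C$.

**Theorem 2 (Causal response law).** *Under Assumptions 1–3 there are $\delta_1>0$ and $C$ with the following property. Fix $\delta\le\delta_1$ and $K$, and use OTTTA or OTTTO. In the wide lazy regime, simultaneously for all error sequences with entries in $[-1,1]$, all $k\le K$ and all $\beta\in I$,*
$$
\Big|f_{k\beta}+\sum_\gamma A_{\beta\gamma}c_{k\gamma}\Big|\le C\delta\,(1+\Lambda_k). \tag{6}
$$
*Neither $\delta_1$ nor $C$ depends on $K$.*

The proof occupies Appendices A.1–A.5. Since (6) is uniform, the errors may depend on the network in any way.

### 6.2 From the Response Law to the Hard-Risk Guarantee

*Proof of Theorem 1.* Work on the event in Theorem 2. Let $N_\beta=\sum_{k\le K}\|e_{k\beta}\|_1$ and $\Lambda=\Lambda_K=\sum_\beta N_\beta$. By (6), each coordinate of $f_{k\beta}+A_{\beta\beta}c_{k\beta}$ is bounded in absolute value by
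$$
B_\beta=C\Big(1+\delta\Lambda+\sum_{\gamma<\beta}N_\gamma\Big).
$$
Suppose that $N_\beta\le C(D+B_\beta)$ for all $\beta$ and some $D\ge1$. Induction on the time of $\beta$ gives $\Lambda\le C_0(D+\delta\Lambda)$. With $\delta_0=\min(\delta_1,1/(2C_0))$ we obtain
$$
\Lambda\le2C_0D. \tag{7}
$$

*(a)* Consider the last pass $k\le K$ with $e_{k\beta}\neq0$, if there is one. Then $-y_\beta c_{k\beta}=N_\beta-\eta$, so
$$
1>y_\beta f_{k\beta}\ge A_{\beta\beta}(N_\beta-\eta)-B_\beta .
$$
Hence (7) holds with $D=1$, and at most $2C_0/\eta$ errors are nonzero. Take $K=n(\lfloor2C_0/\eta\rfloor+1)$. One of the first $\lfloor2C_0/\eta\rfloor+1$ epochs has no nonzero error. During it the weights are constant and every margin $y_\alpha f_\alpha$ is at least one. Thus $F=0$, and no later pass changes the weights.

*(b)* Let $P_{k\beta}$ be the probability assigned to the correct class $y$. Coordinate $y$ of $e_{k\beta}$ is nonpositive and the others are nonnegative. Therefore the correct logit exceeds every other logit by at least $A_{\beta\beta}|c_{k\beta,y}|-2B_\beta$, and
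$$
1-P_{k\beta}\le q\exp\big(2B_\beta-A_{\beta\beta}|c_{k\beta,y}|\big).
$$
Each presentation increases $|c_{k\beta,y}|$ by $\eta(1-P_{k\beta})=\|e_{k\beta}\|_1/2\le1$. Once $A_{\beta\beta}|c_{k\beta,y}|\ge2B_\beta+\log(q(2+\eta K))$, the remaining increases sum to at most one. So (7) holds with $D=2\log(2+\eta K)$.

By (6), all logits and all losses are then at most $CD$. The inequality $\ell\le(1+\ell)(1-e^{-\ell})$, with $e^{-\ell}=P_{k\beta}$, bounds the total incurred loss by $CD\Lambda/\eta\le CD^2/\eta$.

*(c)* Constants now depend on the losses. Put $\phi_k=-Ac_k$, $w_k=f_k-\phi_k$ and $D_{k\beta}=|\phi_{k\beta}-\arg\min\ell_\beta|$. For small $\eta$, the map $\phi\mapsto\phi-\eta A_{\beta\beta}\nabla\ell_\beta(\phi)$ contracts by a factor $1-2\eta/C$. Hence
$$
D_{k+1,\beta}\le(1-2\eta/C)D_{k\beta}+C\eta\sum_{\gamma<\beta}D_{k\gamma}+C\eta|w_k| .
$$
For a large constant $Z$, the sum $E_k=\sum_{(i,t)}Z^{-t}D_{k,(i,t)}$ therefore satisfies
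$$E_{k+1}\le(1-\eta/C)E_k+C_1\eta|w_k|.$$

Assume $|w_j|\le B\delta$ for all $j<k$. Then $E_j\le C_2(e^{-\eta j/C}+B\delta)$ for $j\le k$, and $|e_j|\le C_2\eta(E_j+B\delta)$ for $j<k$. Under OTTTA, $f_k$ does not depend on $e_k$, so (6) applies with $\Lambda_{k-1}$. It gives $|w_k|\le C_3\delta(1+B\delta\eta k)$.

With $B=2C_3$, the induction continues while $\delta\eta k\le1/B$. The errors stay in $[-1,1]$ if $\eta\le1/C'$. Finally, the excess risk in pass $k$ is at most a constant times $(E_k+|w_k|)^2$. ∎

## 7 Restoring Temporal Credit Can Prevent Convergence

Take one feedforward layer, one output and one sequence of length two. BPTT differs from OTTTA here only by differentiating the reset. If that derivative is given weight $\kappa$, each neuron replaces $\hat x[2]$ in (2) by
$$
\hat x[2]-\kappa\lambda V\delta^{-1}G[1]\,\hat x[1]. \tag{8}
$$
The value $\kappa=0$ gives OTTTA, and $\kappa=1$ gives standard surrogate BPTT on the hard trajectory.

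**Theorem 3 (Separation from BPTT).** *Let $\kappa\in(0,1]$ and $g=\mathbf 1_{(-1/2,1/2)}$, and let Assumption 3 hold. Use the hinge loss with label $+1$ at both steps, and inputs*
$$
x[1]=(1,0),\qquad x[2]=(1,\varsigma),\qquad 0<\varsigma\le\frac{\kappa\lambda^2Ve^{-V^2/2}}{32\pi}.
$$
*There is $\delta_2>0$ such that, for every $\delta\le\delta_2$, $\eta\in(0,1]$ and $K$, both of the following hold in the wide lazy regime.*

1. *OTTTA has $F(W_k)=0$ for all $k\ge C/\eta$.*
2. *Rule (8), with the same initialization and hyperparameters, has $F(W_k)\ge\eta k$ for all $k\le K$.*

To raise the second output, BPTT tries to suppress the first spike and so avoid its reset. The two inputs are nearly equal, so this also lowers the second potential. Appendix A.6 shows that the harm exceeds the benefit.

## 8 Discussion and Limitation

Closeness to BPTT is not what makes OTTT converge in this regime. Theorem 1 never estimates the distance between the two updates, and in Theorem 3 removing that distance causes failure. The discarded paths still affect the outputs, through the entries of $A$ below the diagonal. They can enlarge the constants, but they point forward in time and so form no feedback loop.

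The results concern optimization on a finite training set and say nothing about test error. We do not quantify the required width or $\varepsilon_0$. The constants can be large, particularly for long sequences or nearly parallel traces, and we do not claim that the surrogate widths used in practice lie below $\delta_0$. Smooth surrogates are covered only after tabulation as step functions. In Theorems 1(b) and 3 the number of steps is arbitrary but is fixed before $\varepsilon$, so Theorem 3 does not rule out a later recovery of BPTT.

## 9 Conclusion

For wide, lazily scaled spiking networks with a narrow step-function surrogate, OTTT fits any labels on inputs with non-parallel traces. This holds at any fixed depth, with reset, recurrence and fully online updates. The reason is a triangular response in time, and surrogate BPTT admits no such guarantee in the same regime.

## A Additional Theory and Proofs

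### A.1 Nondegeneracy at Initialization

*Proof of Lemma 1.* The recurrent terms in (3) are positive semidefinite, so Assumption 1 gives pairwise linear independence in layer 1. Suppose it holds in layer $l$. Write $X_\alpha=\langle n_\alpha,w\rangle$, where $w$ is standard Gaussian and the $n_\alpha$ are pairwise non-parallel.

Fix $\gamma$. Choose $w_0\perp n_\gamma$ with $\langle n_\alpha,w_0\rangle\ne0$ for all $\alpha\neq\gamma$. Consider the ball of radius $2\max\Theta/|n_\gamma|$ around a large multiple of $w_0$. On this ball each $X_\alpha$ with $\alpha\ne\gamma$ lies above all of $\Theta$ or below all of it. These spikes, and hence the active threshold $\theta$ of $\gamma$, are constant there. The hyperplane $X_\gamma=\theta$ cuts the ball, so $p_\gamma>0$. A slab of width proportional to $\delta$ around it gives $\mathbb EG_\gamma^2\ge\delta/C$.

The trace $a_\gamma$ is nonconstant on the ball, so no trace vanishes almost surely. If $\alpha\ne\gamma$ has time at most that of $\gamma$, then $a_\alpha$ is constant on the ball. The traces are therefore pairwise linearly independent, and (3) passes this property to layer $l+1$.

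Finally, $G_\alpha\neq0$ forces $X_\alpha$ to lie within $C\delta$ of $\Theta$. Single coordinates and pairs have bounded densities, which gives the upper bounds in (4). ∎

### A.2 The Infinite-Width Process

Fix $\delta$, $K$ and a deterministic error sequence. Add a pass $0$ with zero errors. For indices $\nu=(k,\alpha)$, write $\mu\prec\nu$ if the pair (pass, time) of $\mu$ lexicographically precedes that of $\nu$. Summing (2) gives
$$
\begin{aligned}
z^l_\nu&=W^l_0\hat h^l_\nu-\varepsilon\omega_l\sum_{\mu\prec\nu}H^l_{\nu\mu}\,b^l_\mu e_\mu,\\
v^l_\nu&=\frac{(W^{l+1}_{0,\rm ff})^\top b^{l+1}_\nu}{\sqrt m}-\varepsilon\omega_{l+1}\sum_{\mu\prec\nu}a^l_\mu\,\frac{(b^{l+1}_\mu e_\mu)^\top b^{l+1}_\nu}{m}\qquad(l<L),\\
v^L_\nu&=W^{\rm out}_0-\varepsilon\omega_{L+1}\sum_{\mu\prec\nu}s^L_\mu e_\mu^\top .
\end{aligned}\tag{9}
$$
If $\mu$ lies in an earlier pass, then $H_{\nu\mu}=\langle\hat h_\mu,\hat h_\nu\rangle$. Within a pass, $H_{\nu\mu}=0$ for OTTTA. For OTTTO, it is the inner product of $\hat h_\mu$ with the part of $\hat h_\nu$ accumulated after the time of $\mu$. In all cases $|H_{\nu\mu}|\le C$.

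We use the following result.

**Master Theorem** (Yang, 2020, Theorem 2.10, Box 1 and Remark 2.12). *Start from vectors in $\mathbb R^m$ with i.i.d. jointly Gaussian coordinates. Generate finitely many further vectors by polynomially bounded coordinatewise maps, and by multiplication with independent matrices $Q$ of i.i.d. $N(0,1/m)$ entries or their transposes. Attach a random variable $Z^x$ to each vector $x$ as follows. Coordinatewise maps act on these variables, and*
$$Z^{Qx}=\hat Z^{Qx}+\sum_jR_jZ^{y_j}.$$
*Here the $Q^\top y_j$ are the earlier products with $Q^\top$, and $\sum_jR_j\hat Z^{Q^\top y_j}$ is the $L^2$ projection of $Z^x$ on the span of the $\hat Z^{Q^\top y_j}$. The $\hat Z^{Qx}$ are centered and jointly Gaussian, with covariances $\mathbb EZ^xZ^{x'}$. The same rules hold with $Q$ and $Q^\top$ exchanged. The Gaussian families belonging to the initial vectors, to each $Q$ and to each $Q^\top$ are independent. Then the coordinate average of any polynomially bounded function of the vectors converges almost surely to the corresponding expectation.*

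Successively replace the scalar inner products in (9) by their limits. This defines an *ideal network* to which the theorem applies. Appendix A.5 compares it with the true network. Until then, $z,s,a,G,v,b$ denote the limiting random variables. In each layer,
$$
z_\nu=\xi_\nu+U_\nu-\varepsilon\omega_l\sum_{\mu\prec\nu}H_{\nu\mu}\,e_\mu\cdot b_\mu,\qquad v_\nu=\zeta_\nu+O_\nu,\qquad b_\nu=G_\nu v_\nu, \tag{10}
$$
with the following structure.

- The centered Gaussian families $\xi^l$ and $\zeta^l$ are independent. The covariance of $\xi^l$ is (3) with the current traces. For $l<L$, $\mathbb E\zeta^l_\nu\zeta_\mu^{l\top}=\mathbb E\,b^{l+1}_\nu b_\mu^{l+1\top}$. All $\zeta^L_\nu$ equal one standard Gaussian vector.
- $U^1_\nu=0$. The variable $U^{l+1}_\nu$ is obtained by projecting $a^l_\nu$ on the span of the coordinates of $\zeta^l$ and applying the isometry $\zeta^l_\mu\mapsto b^{l+1}_\mu$. Only $\mu\prec\nu$ are needed, because $a^l_\nu$ is a function of $\xi^l$ and those $\zeta^l_\mu$.
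- $O^l_\nu$ is a deterministic linear combination of layer-$l$ spikes no later than $\nu$. One part comes from the sums in (9). For $l<L$ there is a second part, isometric to the projection of $b^{l+1}_\nu$ on a span of feedforward components of $\xi^{l+1}$.

In pass 0, independence makes both projections vanish. Thus $z_{0\alpha}=X_\alpha$, $v_{0\alpha}=\zeta_{0\alpha}=:Y_\alpha$, and $b_\alpha:=b_{0\alpha}=G_\alpha(X)Y_\alpha$. Moreover,
$$
\mathbb EY^l_\alpha Y_\gamma^{l\top}=\Gamma^l_{\alpha\gamma}\,\mathrm{Id},\qquad \Gamma^l_{\alpha\gamma}=\prod_{l'>l}\mathbb E\,G_\alpha(X^{l'})G_\gamma(X^{l'}).
$$
By (4), $|\Gamma^l_{\alpha\gamma}|\le C\delta^{L-l}$. For $l<L$ and small $\delta$, the matrix $\Gamma^l$ is diagonally dominant and
$$
\|(\Gamma^l)^{-1}\|\le C\delta^{-(L-l)}. \tag{11}
$$
Choose $\delta_1$ so that (4) and (11) hold for $\delta\le\delta_1$.

A *breakpoint* is a number $\theta+\delta r$, where $\theta\in\Theta$ and $r$ is zero or a discontinuity of $g$. A *cell* is a breakpoint or a component of the complement of the breakpoints. There are finitely many cells, and the cells of the $z_\mu$ determine all spikes, all gates and all $O_\mu$.

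Below, $O(\cdot)$ and $o(\cdot)$ refer to $\varepsilon\to0$. They are uniform over errors in $[-1,1]$ but may depend on $\delta$ and $K$. Constants $C$ depend on neither.

### A.3 A Priori Estimates

By Hölder's inequality, for any projection $\Pi$ on a space of centered Gaussian variables and any event $E$,
$$
\|\Pi(Z\mathbf 1_E)\|_2\le C\|Z\|_{20}\,\mathbb P(E)^{0.9}. \tag{12}
$$

**Lemma 2.** *In every layer and for every $\nu=(k,\alpha)$:*

1. *$U_\nu=\sum_{\mu\prec\nu}R_{\nu\mu}\cdot b_\mu$ with deterministic $R_{\nu\mu}=O(\varepsilon)$.*
2. *$\xi_\nu-X_\alpha$, $\zeta_\nu-Y_\alpha$ and $b_\nu-b_\alpha$ are $o(1)$ in $L^2$.*
3. *$\|O_\nu\|_2=O(\varepsilon^{0.6})$.*
4. *For small $\varepsilon$, $z_\nu$ has no atoms.*

*Proof.* Projections are contractions and gates are bounded. Downward induction on $l$ therefore bounds all $\|v_\nu\|_2$ and $\|b_\nu\|_2$ by $O(1)$.

We prove item 1 and the claim about $\xi$ together, in the order of the forward computation. Wherever both are known, (10) gives $\|z_\nu-\xi_\nu\|_2=O(\varepsilon)$. Since $X_\alpha$ has a density, $z_\nu$ and $X_\alpha$ then share a cell with probability $1-o(1)$. The spike traces therefore converge in $L^2$ to their initial values. By the covariance formula, so does the next $\xi$.

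Now suppose both claims hold in layer $l$ up to $\nu$. We must bound the coefficients of $U^{l+1}_\nu$. With its coefficients held fixed, (10) defines a function $\Phi$ with $a^l_\nu=\Phi(\xi,\zeta)$, where $\zeta=(\zeta_\mu)_{\mu\prec\nu}$. For each possible history $\mathfrak c$ of earlier cells, it reads
$$
z_\mu=\xi_\mu+\phi_{\mathfrak c,\mu}(\zeta), \tag{13}
$$
where $\phi_{\mathfrak c,\mu}$ is affine with slope $O(\varepsilon)$. We need no bound on its intercept.

Shift $\zeta$ by a deterministic vector $h$. If $\Phi$ changes, there is a first changed cell. For some $\mathfrak c$ and $\mu$, the right side of (13) then lies within $O(\varepsilon|h|)$ of a breakpoint. The variable $\xi_\mu$ is independent of $\zeta$ and has bounded density. A union bound gives
$$
|\mathbb E\Phi(\xi,\zeta+h)-\mathbb E\Phi(\xi,\zeta)|=O(\varepsilon|h|).
$$
The same union bound, applied to (13) at a single value, proves item 4.

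Let $\Sigma$ be the covariance of $\zeta$. Write the projection of $a^l_\nu$ as $R\cdot\zeta$, choosing $R=\Sigma w$ in the range of $\Sigma$. The Gaussian shift formula, which also holds for singular $\Sigma$, gives
$$
|R|^2=\mathbb E[a^l_\nu\,w\cdot\zeta]=\frac{d}{ds}\Big|_{s=0}\mathbb E\Phi(\xi,\zeta+sR)=O(\varepsilon|R|).
$$
Hence $R=O(\varepsilon)$, which closes the induction.

Next, $z_\mu$ and $\xi_\mu$ lie in different cells only if $\xi_\mu$ is within $\varepsilon^{2/3}$ of a breakpoint or $|z_\mu-\xi_\mu|\ge\varepsilon^{2/3}$. Both events have probability $O(\varepsilon^{2/3})$. In layer $l+1$, let $\tilde G=G_\alpha((\xi_{k\gamma})_\gamma)$ and write
$$
b_\nu=\tilde G\zeta_\nu+(G_\nu-\tilde G)\zeta_\nu+G_\nu O_\nu .
$$
By independence, the first term is orthogonal to all forward Gaussians. By (12), the second has projection $O(\varepsilon^{0.6})$. Thus $\|O^l_\nu\|_2\le\|O^{l+1}_\nu\|_2+O(\varepsilon^{0.6})$. Since $O^L_\nu=O(\varepsilon)$, item 3 follows.

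The rest of item 2 follows by downward induction from $\|\zeta^l_\nu-Y^l_\alpha\|_2=\|b^{l+1}_\nu-b^{l+1}_\alpha\|_2$. ∎

### A.4 Counting Threshold Crossings

Fix a pass $k$. For $l\ge2$, define $\rho^l_{\gamma\alpha}\in\mathbb R^q$ so that $\sum_\alpha\rho^l_{\gamma\alpha}\cdot Y^{l-1}_\alpha$ is the projection of $a^{l-1}_{k\gamma}/\varepsilon$ on the coordinates of $Y^{l-1}$. These coefficients are unique by (11). By the isometry, they are also the coefficients of the projection of $U^l_{k\gamma}/\varepsilon$ on the $b^l_\alpha$. Set $\rho^1=0$ and
$$
\psi^l_\gamma=\rho^l_{\gamma\gamma}-\omega_l\sigma^l_\gamma c_{k\gamma}.
$$

**Lemma 3.** *In layer $l$, for all $\alpha,\beta\in I$,*
$$
\Big|\varepsilon^{-1}\mathbb E[Y_\alpha s_{k\beta}]-\sum_\gamma\Gamma_{\alpha\gamma}M_{\beta\gamma}\psi_\gamma\Big|\le C\delta^{L-l+1}\big(\Lambda_k+|\rho^l|\big)+o(1). \tag{14}
$$

*Proof.* It suffices to prove (14) along a subsequence of any sequence of error vectors and values $\varepsilon\to0$. We may therefore assume that all bounded deterministic quantities below converge.

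**Step 1: reduction to one crossing.** Put $X'_\gamma=\xi_{k\gamma}$ and $d_\gamma=(z_{k\gamma}-X'_\gamma)/\varepsilon$. By Lemma 2, outside an event of probability $O(\varepsilon^{1.1})$ we have, for all $\mu$,
$$
|O_\mu|\le\varepsilon^{0.05},\qquad |z_\mu-\xi_\mu|\le\varepsilon B .
$$
Here $B$ is a large multiple of $1+|\zeta|$, with a factor independent of $\varepsilon$. By Hölder's inequality, the exceptional event contributes $o(\varepsilon)$ to $\mathbb E[Y_\alpha s_{k\beta}]$.

A spike can differ from $S(X')$ only if $|X'_\gamma-\theta|\le\varepsilon B$ for some pair $(\gamma,\theta)\in I\times\Theta$. Given $\zeta$, two such pairs occur with probability $O(\varepsilon^2B^2)$, by Lemmas 1 and 2. Also $\mathbb E[Y_\alpha S_\beta(X')]=0$ by independence. Hence
$$
\varepsilon^{-1}\mathbb E[Y_\alpha s_{k\beta}]=\sum_{\gamma,\theta}\int Y_\alpha\,(S^+_\beta-S^-_\beta)(X')\,\big(\mathbf 1\{w+d_\gamma>0\}-\mathbf 1\{w>0\}\big)\,d\mathbb Q_{\gamma\theta}+o(1), \tag{15}
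$$
where $w=(X'_\gamma-\theta)/\varepsilon$ and $\mathbb Q_{\gamma\theta}=\varepsilon^{-1}\mathbb P(\,\cdot\cap\{|w|\le B\})$.

Fix $(\gamma,\theta)$. Given $\zeta$, the variable $w$ has bounded density on $[-B,B]$ under $\mathbb Q=\mathbb Q_{\gamma\theta}$. Given also $w$, the family $\xi$ has its Gaussian law conditioned on $X'_\gamma=\theta+\varepsilon w$. In particular, the mass of $\mathbb Q$ and its moments of $\zeta$ are $O(1)$. We say *typically* for "outside a set of $\mathbb Q$-mass $o(1)$". Such sets contribute $o(1)$ to (15), and they include all events of probability $o(\varepsilon)$.

**Step 2: the direct update.** For $\alpha'\ne\gamma$, the conditional variance of $X_{\alpha'}$ is bounded below. So typically every $z_{j\alpha'}$ shares the cell of $X_{\alpha'}$, and every $z_{j\gamma}$ equals $\theta+o(1)$. The integrand in (15) vanishes unless $\theta$ is the active threshold of $\gamma$. In that case, typically,
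$$
G_{j\gamma}=1,\qquad G_{j\alpha'}=\begin{cases}G^+_{\alpha'}(X)&\text{if }z_{j\gamma}>\theta,\\ G^-_{\alpha'}(X)&\text{otherwise,}\end{cases}\qquad v_{j\alpha'}=Y_{\alpha'}+o(1). \tag{16}
$$
For $j<k$ we have $H_{(k,\gamma),(j,\gamma)}\to\sigma_\gamma$. The sum in (10) therefore contributes $-\omega_l\sigma_\gamma c_{k\gamma}\cdot Y_\gamma$ to $d_\gamma$, up to an error of at most $\mathcal E+o(1)$, where
$$
\mathcal E=C\Lambda_k\sum_{\alpha'\ne\gamma}\bar G_{\alpha'}|Y_{\alpha'}| .
$$

**Step 3: the signal from the layer below.** Let $l\ge2$. The bound on the individual coefficients $R_{\nu\mu}$ depends on $K$. We show that only their sums over passes matter.

Let $k_0$ be the first pass $j$ with $\|a^{l-1}_{j\gamma}-a^{l-1}_{k\gamma}\|_2\le\varepsilon^{0.9}$. Traces take finitely many values, so the traces in passes $k_0$ and $k$ differ with probability $O(\varepsilon^{1.8})$. By (12),
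$$\|U_{k\gamma}-U_{k_0\gamma}\|_2=O(\varepsilon^{1.62}).$$
By Chebyshev's inequality, this difference is typically at most $\varepsilon^{1.05}$. Write
$$
U_{k_0\gamma}/\varepsilon=\sum_{(j,\alpha')\prec(k_0,\gamma)}\tilde R_{j\alpha'}\cdot b_{j\alpha'},\qquad \tilde R=O(1).
$$
Since $b_{j\alpha'}\to b_{\alpha'}$ in $L^2$, we have $\sum_j\tilde R_{j\alpha'}=\rho_{\gamma\alpha'}+o(1)$.

The two cases in (16) can differ only if $\gamma<\alpha'$. For such terms, $(j,\alpha')\prec(k_0,\gamma)$ forces $j<k_0$. The Gaussian variable $\Xi_j=\xi_{j\gamma}-\xi_{k\gamma}$ then has standard deviation greater than $\varepsilon^{0.9}$. Put $N_j=\Xi_j/\|\Xi_j\|_2$.

A difference $\Delta a$ of traces satisfies $\mathbb E|\Delta a|\le C\,\mathbb E|\Delta a|^2$. The covariance formula therefore gives $|\mathbb E\,\Xi_j\xi_\mu|\le C\|\Xi_j\|_2^2$, and hence $\mathbb EN_j\xi_\mu=o(1)$ for every $\mu$. So under $\mathbb Q$ the vector $N$ is asymptotically independent of $(w,X,\zeta)$, with standard normal marginals. Since $z_{j\gamma}-\theta=\Xi_j+O(\varepsilon B)$, the sign of $N_j$ typically decides the case in (16).

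Combining this with Step 2, typically $|d_\gamma-D|\le\mathcal E+o(1)$, where
$$
D=-\omega_l\sigma_\gamma c_{k\gamma}\cdot Y_\gamma+\sum_{j,\alpha'}G^{\operatorname{sign}N_j}_{\alpha'}(X)\,\tilde R_{j\alpha'}\cdot Y_{\alpha'} .
$$
The sign is immaterial unless $\gamma<\alpha'$, and the sum is absent for $l=1$. The variable $D$ does not involve $w$. We take the factor in $B$ large enough that $|D|\le B$.

**Step 4: integration.** In the limit, $w$ has Lebesgue measure on $[-B,B]$, and $X$ has the measure $\varphi_\gamma(\theta)\mathbb P(\cdot\mid X_\gamma=\theta)$. The variables $X$, $N$ and $Y$ are independent. The functions of $(w,X,N,Y)$ that occur are almost everywhere continuous and of polynomial growth, so their integrals converge.

Replacing $d_\gamma$ by $D$ changes the indicator in (15) only where $|w+D|\le\mathcal E+o(1)$. This set of $w$ has length at most $2\mathcal E+o(1)$. Moreover,
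$$
\int\big(\mathbf 1\{w+D>0\}-\mathbf 1\{w>0\}\big)\,dw=D .
$$
Averaging over $N$ replaces each gate by $\bar G_{\alpha'}$. Averaging over $Y$ then gives
$$
\mathbb E[Y_\alpha D\mid X]=\Gamma_{\alpha\gamma}\psi_\gamma+\sum_{\alpha'\ne\gamma}\bar G_{\alpha'}\Gamma_{\alpha\alpha'}\rho_{\gamma\alpha'} .
$$
Multiply by $S^+_\beta-S^-_\beta$, integrate over $X$, and sum over $\theta$. The first term yields $\Gamma_{\alpha\gamma}M_{\beta\gamma}\psi_\gamma$. The remaining sum and the contribution of $\mathcal E$ are bounded as in (14), using $\int\bar G_{\alpha'}\,d\pi_\gamma\le C\delta$ and $\mathbb E|Y_\alpha||Y_{\alpha'}|\le C\delta^{L-l}$. ∎

### A.5 Proof of Theorem 2

**Propagation through the layers.** For $l<L$, multiply (14) by $(\Gamma^l)^{-1}$ and use (11). The coefficient of $Y_\gamma$ in the projection of $s_{k\beta}/\varepsilon$ is then $M^l_{\beta\gamma}\psi^l_\gamma$, up to $C\delta(\Lambda_k+|\rho^l|)+o(1)$.

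Summing spikes into traces gives $|\rho^{l+1}|\le C(\Lambda_k+|\rho^l|)+o(1)$. Hence $|\rho^l|\le C\Lambda_k+o(1)$ in every layer. Among the spikes that make up $a_{k\gamma}$, only $s_{k\gamma}$ has a nonzero entry in column $\gamma$ of $M^l$. Therefore
$$
\psi^1_\gamma=-\omega_1\sigma^1_\gamma c_{k\gamma},\qquad \big|\psi^{l+1}_\gamma-p^l_\gamma\psi^l_\gamma+\omega_{l+1}\sigma^{l+1}_\gamma c_{k\gamma}\big|\le C\delta\Lambda_k+o(1).
$$

The limiting output is $\varepsilon^{-1}\mathbb E[v^L_{k\beta}s^L_{k\beta}]$. The readout updates contribute at most $\omega_{L+1}\Lambda_k\le\delta\Lambda_k$. Apply (14) in layer $L$, where every $\Gamma_{\alpha\gamma}$ equals one. By (5), the limiting output is within $C\delta\Lambda_k+o(1)$ of $-\sum_\gamma A_{\beta\gamma}c_{k\gamma}$. Choose $\varepsilon_0$ so that this $o(1)$ is below $\delta$ and item 4 of Lemma 2 holds, for all error sequences.

**Transfer to the true network.** Fix $\varepsilon<\varepsilon_0$ and an error sequence $e^\circ$. Let $x(e)$ be any vector computed by the true network with errors $e$. Let $x^\circ$ be its counterpart in the ideal network for $e^\circ$, with the same initial weights. We claim that there is a deterministic function $\varrho$, with $\varrho(r)\to0$ as $r\to0$, such that for each $r>0$, almost surely,
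$$
\limsup_{m\to\infty}\ \sup_{|e-e^\circ|\le r}\frac{|x(e)-x^\circ|}{\sqrt m}\le\varrho(r). \tag{17}
$$
We check that each operation preserves this property.

- Multiplication by an initial matrix does so, because the normalized operator norms are eventually at most 3.
- The linear combinations in (9) do so. Their coefficients are continuous in the errors and the normalized inner products, and the ideal inner products converge.
- For $h>0$, the fraction of neurons whose $z(e)$ and $z^\circ$ lie in different cells is at most $|z(e)-z^\circ|^2/(mh^2)$ plus the fraction with $z^\circ$ within $h$ of a breakpoint. The limit of the latter tends to zero with $h$, since there are no atoms. This handles spikes and gates.
- For $b=Gv$, use $|Gv-G^\circ v^\circ|\le|v-v^\circ|+|v^\circ|\mathbf 1\{G\ne G^\circ\}$ and the bounded fourth empirical moment of $v^\circ$.

This proves (17). Hence $e^\circ$ has a deterministic neighborhood on which, with probability tending to one, all true outputs are within $\delta$ of the limiting outputs for $e^\circ$. Shrink it so that $Ac_k$ and $\Lambda_k$ vary by at most $\delta$. Finitely many such neighborhoods cover the cube of error sequences, which proves (6). ∎

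### A.6 Proof of Theorem 3

The traces $(1,0)$ and $(1+\lambda,\varsigma)$ are not parallel, so item 1 is Theorem 1(a). Their Gram matrix has $\Sigma_{11}=1$, $\Sigma_{12}=1+\lambda$ and $1\le\Sigma_{22}\le5$.

For item 2, fix one of the finitely many error sequences with entries in $\{0,-\eta\}$ over $K+1$ passes. The neurons then evolve independently, so the law of large numbers applies to the outputs. Put $\chi=\kappa\lambda V/\delta$ and $E_t=\sum_{j<k}|e_{jt}|$. A neuron with initial potentials $X\sim N(0,\Sigma)$ and initial readout weight $Y$ satisfies
$$
\frac{z_{kt}-X_t}{\varepsilon}=Y\sum_{j<k}\Big(|e_{j1}|G_{j1}\Sigma_{t1}+|e_{j2}|G_{j2}\big(\Sigma_{t2}-\chi G_{j1}\Sigma_{t1}\big)\Big)+O(\varepsilon).
$$
Its displacement is $O(\varepsilon)(1+|Y|)$, so (15) and (16) apply with $X'=X$. The spike $S_2$ jumps across two kinds of boundary.

*The second threshold.* This consists of the half-lines $\{X_2=V,\ X_1\le V\}$ and $\{X_2=(1+\lambda)V,\ X_1>V\}$, where the jump is $+1$. Typically $G_{j2}=1$ and $G_{j1}=G_1(X)$. With $J_2=\int G_1\,d\pi_2$, the contribution to $f_{k2}$ is
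$$
E_1\Sigma_{12}J_2+E_2\big(\Sigma_{22}p_2-\chi(1+\lambda)J_2\big).
$$

*The first threshold.* This is the segment $\{X_1=V,\ V<X_2\le(1+\lambda)V\}$, where the jump is $-1$. Typically $d_1=YD+o(1)$ with $D\ge-\chi E_2(G_2^++G_2^-)$. The function $D\mapsto Y\mathbf 1\{w+YD>0\}$ is nondecreasing. So the contribution is at most $\chi E_2J_1$, where $J_1$ is the integral of $G_2^++G_2^-$ over the segment against $\pi_1$.

Let $\varphi$ be the density of $X$, and put $P=\varphi(V,V)+\varphi(V,(1+\lambda)V)$. Each of $J_1$ and $J_2$ integrates $\varphi$ over two intervals of length $\delta/2$, one at each end of the segment. Thus $|J_t-\delta P/2|\le C\delta^2$ for small $\delta$. Furthermore,
$$
p_2\le\frac{2}{\sqrt{2\pi}}<1,\qquad P\ge\frac{e^{-V^2/2}}{2\pi\varsigma}\ge\frac{16}{\kappa\lambda^2V}.
$$
The readout updates add at most $\delta(E_1+E_2)$. The limiting output is therefore at most
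$$
E_2\Big(5-\frac{\kappa\lambda^2VP}{2}\Big)+C\delta(E_1+E_2)+o(1).
$$

Choose $\delta_2\le\delta_0$ small enough for these estimates and so that $C\delta_2\le\frac12$. This choice does not involve $K$ or $\eta$. In the wide lazy regime, for all the error sequences at once and all $k\le K+1$,
$$
f_{k2}\le-3E_2+\tfrac12(E_1+E_2)+\tfrac12 .
$$

Now follow the actual run. If $e_{j2}=-\eta$ in all earlier passes, then $E_1\le E_2=\eta(k-1)$. Hence $f_{k2}\le\frac12-2\eta(k-1)<1$, and so $e_{k2}=-\eta$ as well. By induction this holds for every $k\le K+1$, and
$$
F(W_{k-1})\ge\tfrac12(1-f_{k2})\ge\eta(k-1).\qquad\blacksquare
$$
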